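\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bJ}{{\bf J}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bG}{{\bf G}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\e}{{\bf e}}
\newcommand{\al}{{\pmb\alpha}}
\newcommand{\be}{{\pmb\beta}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}

\title[GCNNs on sparse graph signals]{Universal Graph Convolution Neural
Networks on Sparse Graph Signals}
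\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The known density theorem for the Barron space of a shallow graph
convolutional neural network uses all $N$ spectral filters of a graph of order
$N$. We ask how many filters are needed when the inputs have at most $s$
nonzero entries, $2\le s\le N/2$. Compressed sensing at one vertex requires
$2s$. We prove that $s+1$ filters suffice on every connected graph, for generic
weights and filters. No vertex can then distinguish all $s$-sparse signals, and
yet every continuous function is exactly a sum, over the vertices, of
continuous functions of the filter outputs. The threshold $s+1$ is sharp for
this representation. Even density is impossible with $s-1$ filters, or with $s$
filters that include the identity. For polynomial filters with generic weights,
we determine the least degree needed for density in $L^p$, up to an additive
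one, from the geodesic distances of the graph. For uniform approximation the
least degree is exactly $s$ on complete graphs, while on trees it can exceed
the $L^p$ degree by a multiple of $s$.
\end{abstract}

\maketitle

\section{Introduction}

Many signals on a network are active at only a few vertices, as happens with
the sources of a diffusion or with isolated faults \cite{MR}. Graph
convolutional neural networks (GCNNs) process such signals through filters
shared by all vertices. In practice the filters come from a space of small
dimension, for instance the polynomials of low degree in a graph shift used by
ChebNet \cite{DBV}.

Let $\cG=(V,E)$ be a connected undirected graph of order $N$, let $\W$ be a
linear space of convolution kernels, and let $\sigma(t)=\max(0,t)$ act
componentwise. Chung and Sun \cite{CS} studied the shallow GCNNs
\begin{equation}\label{gcnn}
f_M(\x)=\frac1M\sum_{i=1}^M{\bf a}_i^T\sigma({\bf b}_i*\x+{\bf c}_i),
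\qquad {\bf a}_i,{\bf c}_i\in\R^N,\ {\bf b}_i\in\W,
\end{equation}
and attached to them a graph Barron space $\B$, modeled on \cite{EMW}. Their
first example of an input domain is the set
\begin{equation}\label{domain}
\Omega_s=\{\x\in\R^N:\ \|\x\|\le1,\ \|\x\|_0\le s\}
\end{equation}
of $s$-sparse signals in the unit ball of some norm. Their universal
approximation theorem \cite[Theorem 4.5]{CS}, however, assumes $\dim\W=N$ and
takes no advantage of sparsity.

\medskip

This paper addresses the following question. {\em How small can the dimension
of $\W$, or the degree of the polynomial filters, be if $\B$ is to be dense on
$\Omega_s$?}

\medskip

A first answer comes from compressed sensing. The proof in \cite{CS} uses a
single vertex, at which the filter outputs can be arbitrary linear measurements
of $\x$. It therefore works on $\Omega_s$ as soon as those measurements are
injective there, and this takes exactly $2s$ filters
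\cite[Section 2.2]{FR}. With $s+1$ generic measurements one recovers almost
every sparse signal \cite{ABDKR,WV}. That is enough for approximation in the
mean, but it gives no uniform approximation, since some signals are confused.
Our idea is to let the vertex depend on the signal. The difficulty is that the
measurements at different vertices are far from independent: they come from the
same filters and the same shift, and on a tree the shift has only $2N-1$
parameters.

Other universality theorems for graph networks concern different models, such
as networks with higher-order tensors \cite{KP} or linear spectral networks
with a fixed input \cite{WZ}. Closer to our problem is the theory of sums
$\sum_ng_n(\bA_n\x)$ with fixed inner maps. On a domain with interior, finitely
many non-injective linear maps never give a dense space \cite{LP}, whereas on a
quadric two projections can determine a measure \cite{GJ}. General criteria for
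exact representation were found by Sternfeld \cite{St} and by Sproston and
Strauss \cite{SS}. We are not aware of an earlier threshold for the networks
\eqref{gcnn} on sparse signals.

Our results, all for $2\le s\le N/2$, can be summarized in four points.

\begin{itemize}
\item[(i)] On every connected graph, for a generic shift, a generic convolution
space of dimension $s+1$ makes $\B$ dense in $C(\Omega_s)$. In fact every
continuous function is a sum of $N$ continuous functions of $s+1$ variables,
one for each vertex, and Lipschitz functions have Lipschitz summands. See
Theorem \ref{main.thm} and Corollary \ref{rate.cor}.

\item[(ii)] This representation fails for generic spaces of dimension $s$.
Density fails, even in $L^1$, for every space of dimension less than $s$ and
for every space of dimension $s$ that contains the identity filter. See Theorem
\ref{lower.thm}.

\item[(iii)] We define a gathering time $\tau_s$ from the geodesic distance of
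$\cG$. For a generic shift, the least degree of polynomial filters giving
density in $L^p(\Omega_s)$, $p<\infty$, is $\tau_s$ or $\tau_s+1$, and both
values occur. See Theorem \ref{degree.thm}.

\item[(iv)] For a generic shift, the least degree giving uniform density lies
between $\tau_s$ and $\tau_s+s$. It equals $s$ on complete graphs, is at most
$s+2$ on a large class of dense graphs, and is at least $\tau_s+s/4$ on certain
trees. See Theorems \ref{degree.thm} and \ref{uniform.thm}.
\end{itemize}

Section \ref{prelim.sec} reduces density of the Barron space to a problem on
superpositions. Section \ref{dimension.sec} treats general convolution spaces
and Section \ref{degree.sec} treats polynomial filters. The theorems are proved
in Section \ref{proofs.sec}, and the last section lists what remains open.

\section{Preliminaries}\label{prelim.sec}

Section \ref{shift.subsec} fixes our conventions on shifts and filters. Section
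\ref{barron.subsec} recalls the Barron space and gives a criterion for exact
representation. We write $\rho$ for the geodesic distance on $\cG$, $\e_v$ for
the unit signal at $v$, $\R^T$ for the signals supported in $T\subset V$, and
$\Sigma_k$ for the union of the spaces $\R^T$ with $|T|=k$. A subset of $V$
with $k$ elements is called a $k$-set. Distances between vectors and Lipschitz
constants are Euclidean.

\subsection{Graph shifts and convolution spaces}\label{shift.subsec}

By a {\em shift} we mean a real symmetric matrix $\bS=(S(u,v))_{u,v\in V}$
whose off-diagonal entries vanish outside the edges. Shifts form a linear space
of dimension $N+|E|$. A property holds for {\em generic} parameters if it holds
outside the zero set of a nonzero polynomial, and hence on an open dense set of
full measure.

A generic shift has simple eigenvalues, as required in \cite{CS}. The spectral
convolutions $\x\mapsto{\bf b}*\x$ are then in linear bijection with the
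filters $h(\bS)$, where $h$ is a polynomial of degree less than $N$
\cite[Section 2.2]{CS}. Accordingly we regard a convolution space $\W$ as a
space of matrices. The ChebNet space of degree $L$ is
$$\W_L={\rm span}\{{\bf I},\bS,\ldots,\bS^L\}.$$
Given filters ${\bf H}_1,\ldots,{\bf H}_m$ spanning $\W$, the data available at
a vertex $n$ are
\begin{equation}\label{An}
\bA_n\x=\big[({\bf H}_1\x)(n),\ldots,({\bf H}_m\x)(n)\big]^T\in\R^m .
\end{equation}
For $\W_L$ we use the powers of $\bS$. Then \eqref{An} is the aggregation
sampling of \cite{MSLR}.

\subsection{Barron space and superpositions}\label{barron.subsec}

The Barron space $\B$ of \cite{CS} consists of the functions
$$f(\x)={\mathbb E}\,{\bf a}^T\sigma({\bf H}\x+{\bf c}),\qquad\x\in\Omega_s,$$
where $({\bf a},{\bf H},{\bf c})$ is a random element of
$\R^N\times\W\times\R^N$ with
${\mathbb E}\|{\bf a}\|(\|{\bf H}\|+\|{\bf c}\|)<\infty$. As a set it does not
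depend on the choice of norms. We call $\W$ {\em $p$-universal} if $\B$ is
dense in $L^p(\Omega_s)$ for $1\le p<\infty$, or in $C(\Omega_s)$ for
$p=\infty$. Here $\Omega_s$ carries the $s$-dimensional Hausdorff measure. A
$p$-universal space is also $p'$-universal for $p'<p$. Set
\begin{equation}\label{superposition}
\cA=\Big\{\sum_{n\in V}g_n(\bA_n\x):\ g_n\in C(\R^m)\Big\}\subset C(\Omega_s).
\end{equation}

\begin{lemma}\label{closure.lem}
The set of outputs \eqref{gcnn}, the space $\B$ and the space $\cA$ have the
same closure in $C(\Omega_s)$.
\end{lemma}

\begin{proof}
Outputs lie in $\B$. Since $({\bf H}\x)(n)$ is a linear function of $\bA_n\x$,
splitting ${\bf a}^T\sigma({\bf H}\x+{\bf c})$ into its $N$ terms shows that
$\B\subset\cA$. Taking ${\bf a}$ and ${\bf c}$ to be multiples of $\e_n$
produces every classical ReLU neuron in the variable $\bA_n\x$. These neurons
span a dense subspace of the continuous functions on any compact set
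\cite{Pi}, so outputs are dense in $\cA$.
\end{proof}

Let $\x$ have exactly $k$ nonzero entries. We say that a vertex $n$
{\em identifies} $\x$ if no other $\x'\in\Sigma_k$ satisfies
$\bA_n\x'=\bA_n\x$. The space $\W$ is {\em $k$-separating} if every such $\x$
is identified by some vertex. This property passes to larger convolution
spaces. The next theorem is proved in Section \ref{criterion.pf}.

\begin{theorem}\label{criterion.thm}
Let $s<N$, and let $\W$ be $k$-separating for $1\le k\le s$. Then
$\cA=C(\Omega_s)$. Moreover, there is a constant $C$ such that every Lipschitz
function $f$ on $\Omega_s$ has a representation \eqref{superposition} with
$\Lip(g_n)\le C\Lip(f)$.
\end{theorem}

For continuous functions this is a criterion of the type considered in
\cite{SS,St}. We give a direct construction in order to control the Lipschitz
constants.

\section{Universal convolution spaces of small dimension}\label{dimension.sec}

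From now on $2\le s\le N/2$. If $m<2s$, any $2s$ columns of $\bA_n$ are
dependent, so every vertex confuses some pair of signals in $\Omega_s$. In
Section \ref{upper.subsec} we show that the sum over the vertices overcomes
this loss down to $m=s+1$. In Section \ref{lower.subsec} we examine smaller
dimensions.

\subsection{Superposition and approximation theorems}\label{upper.subsec}

Our main result is the following; its proof is in Section \ref{main.pf}.

\begin{theorem}\label{main.thm}
Let $\cG$ be any connected graph of order $N$, and let $2\le s\le N/2$. For a
generic choice of the shift $\bS$ and of polynomials $h_1,\ldots,h_{s+1}$ of
degree less than $N$, the space
$$\W={\rm span}\{h_1(\bS),\ldots,h_{s+1}(\bS)\}$$
is $k$-separating for $1\le k\le s$. Consequently every $f\in C(\Omega_s)$ has
the form
\begin{equation}\label{main.eq}
f(\x)=\sum_{n\in V}g_n\big((h_1(\bS)\x)(n),\ldots,(h_{s+1}(\bS)\x)(n)\big)
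\end{equation}
with continuous $g_n$, which can be taken Lipschitz if $f$ is Lipschitz. In
particular, $\B$ is dense in $C(\Omega_s)$.
\end{theorem}

The proof gives more: a signal with $k\le s$ nonzero entries is identified by
at least one of {\em any} $k$ vertices outside its support.

A Lipschitz function $g$ on a ball of $\R^d$ can be approximated uniformly by
$M$ classical ReLU neurons with error $O(\Lip(g)M^{-1/d})$
\cite[Corollary 2.4]{YZ}. Applying this to each summand of \eqref{main.eq}, as
in Lemma \ref{closure.lem}, gives a rate whose exponent does not involve $N$.

\begin{corollary}\label{rate.cor}
Let $\W$ be as in Theorem \ref{main.thm}. There is a constant $C$, depending on
$\W$ and $\Omega_s$, such that for every Lipschitz $f$ and every $M\ge1$ some
GCNN \eqref{gcnn} satisfies
$\sup_{\Omega_s}|f-f_M|\le C\Lip(f)M^{-1/(s+1)}$.
\end{corollary}

\subsection{Lower bounds}\label{lower.subsec}

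The following theorem, proved in Section \ref{lower.pf}, shows that $s+1$ is
the exact generic threshold for the representation \eqref{main.eq}.

\begin{theorem}\label{lower.thm}
Let $2\le s\le N/2$.
\begin{itemize}
\item[(i)] No convolution space of dimension less than $s$ is $1$-universal.
\item[(ii)] No convolution space of dimension $s$ containing ${\bf I}$ is
$1$-universal.
\item[(iii)] If $\W$ is spanned by $h_1(\bS),\ldots,h_s(\bS)$ with
$\bS,h_1,\ldots,h_s$ generic, then $\cA\ne C(\Omega_s)$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) hold for every linear space of $N\times N$ matrices. They
therefore cover several commuting shifts, which are also allowed in \cite{CS}.

\section{Degree of universal polynomial filters}\label{degree.sec}

The filters of Theorem \ref{main.thm} are not localized. Those of $\W_L$ reach
only distance $L$, so the geometry of the graph must now enter. Let $L_p^*$ be
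the least $L$ for which $\W_L$ is $p$-universal on $\Omega_s$, with
$L_p^*=\infty$ if there is none. Section \ref{gather.subsec} gives estimates
for all graphs, and Section \ref{uniform.subsec} looks more closely at
$p=\infty$.

\subsection{Gathering time}\label{gather.subsec}

Suppose that each vertex of a set $T$ sends a message to $n$, that a message
crosses one edge per unit time, and that $n$ reads one message at each of the
times $0,1,2,\ldots$. The earliest time by which all messages can be read is
$$\tau(n,T)=\min\big\{\max_{v\in T}l_v:\ l_v\ge\rho(n,v),\ v\in T,
\text{ are distinct integers}\big\}.$$
By Hall's marriage theorem,
\begin{equation}\label{tau.eq}
\tau(n,T)=\max_{v\in T}\big(\rho(n,v)+|\{u\in T:\rho(n,u)\ge\rho(n,v)\}|-1\big).
\end{equation}
We define the {\em gathering time} of $\cG$ by
$$\tau_s=\max_{|T|=s}\ \min_{n\in V}\tau(n,T).$$
The next theorem is proved in Section \ref{degree.pf}.

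\begin{theorem}\label{degree.thm}
Let $\cG$ be connected, $2\le s\le N/2$ and $1\le p<\infty$. For every shift,
\begin{equation}\label{degree.eq1}
L_\infty^*\ge L_p^*\ge\max(\tau_s,s).
\end{equation}
For a generic shift,
\begin{equation}\label{degree.eq2}
L_p^*\le\tau_s+1\qquad\text{and}\qquad L_\infty^*\le\tau_s+s .
\end{equation}
The bounds \eqref{degree.eq2} also hold if the edge weights are fixed, all
positive or all negative, and only the diagonal of $\bS$ is generic. Each of
$L_p^*=\tau_s$ and $L_p^*=\tau_s+1$ holds generically for some $\cG$ and $s$.
\end{theorem}

Thus the theorem applies to any weighted Laplacian plus a generic potential. If
$D$ is the diameter of $\cG$, then $\max(s-1,D/2)\le\tau_s\le D+s-1$, so all
these degrees are of order $s+D$. Distances have been used before to bound the
rank of Krylov matrices in network control, see \cite{WCT} and its references.

\subsection{Uniform approximation}\label{uniform.subsec}

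Identifying all sparse signals at one vertex requires $L\ge2s-1$. On dense
graphs about half of this degree is already enough for uniform approximation.
On trees, in contrast, a term linear in $s$ is needed in the second bound of
\eqref{degree.eq2}. The proof is in Section \ref{uniform.pf}.

\begin{theorem}\label{uniform.thm}
Let $2\le s\le N/2$.
\begin{itemize}
\item[(i)] On the complete graph with a generic shift, $L_p^*=s$ for all
$1\le p\le\infty$.
\item[(ii)] If any two nonadjacent vertices have at least $3s$ common
neighbors, then $s\le L_p^*\le s+2$ for a generic shift and all
$1\le p\le\infty$.
\item[(iii)] For every $s$ divisible by $4$ there is a tree of order $4s-1$
such that $\tau_s\le7s/4-1$, while $L_\infty^*\ge2s-1$ for every shift.
\end{itemize}
\end{theorem}

In a uniformly random graph on $N$ vertices, every pair has $(1/4+o(1))N$
common neighbors with probability tending to one. Hence (ii) applies to almost
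all graphs, simultaneously for $2\le s\le N/13$.

\section{Proofs}\label{proofs.sec}

We prove Theorems \ref{criterion.thm}, \ref{main.thm}, \ref{lower.thm},
\ref{degree.thm} and \ref{uniform.thm} in turn.

\subsection{Proof of Theorem \ref{criterion.thm}}\label{criterion.pf}

Continuous functions extend from closed sets by Tietze's theorem, and Lipschitz
functions extend with the same constant by McShane's theorem. So we may assume
that $f$ is defined on $\R^N$. We represent it on $\Sigma_k$ by induction on
$k$, starting with a constant for $k=0$. After subtracting the representation
on $\Sigma_{k-1}$, we may assume that $f=0$ on $\Sigma_{k-1}$.

Fix a $k$-set $T$, and let $O$ be the set of vertices $n$ for which $\bA_n$ is
injective on $\R^T$. For $n\in O$ and $\x\in\R^T$ put
$$Y_n=\bigcup_{|T'|=k,\ T'\ne T}\bA_n\R^{T'},\qquad
\delta_n(\x)=\dist(\bA_n\x,Y_n),\qquad\delta=\sum_{n\in O}\delta_n.$$
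We claim that for some $c>0$,
\begin{equation}\label{delta.eq}
\delta(\x)\ge c\min_{v\in T}|x(v)|,\qquad\x\in\R^T.
\end{equation}
Indeed, $\delta$ is the minimum of the finitely many seminorms
$\sum_{n\in O}\dist(\bA_n\x,\bA_n\R^{T_n})$, where the $T_n\ne T$ are $k$-sets.
As $\W$ is $k$-separating, the kernel of such a seminorm contains no vector
with support $T$. Being a linear space, it lies in one hyperplane $x(v)=0$ with
$v\in T$. The seminorm therefore dominates a positive multiple of $|x(v)|$,
which proves \eqref{delta.eq}.

On $\R^T$ define $f_n=f\delta_n/\delta$ where $\delta>0$, and $f_n=0$
elsewhere. By \eqref{delta.eq}, $f$ vanishes wherever $\delta$ does. Since
$|f_n|\le|f|$, the functions $f_n$ are continuous, and their sum is $f$. Set
$g_{n,T}(\bA_n\x)=f_n(\x)$ for $\x\in\R^T$, and $g_{n,T}=0$ on $Y_n$. The two
definitions agree on the intersection of these closed sets, so $g_{n,T}$
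extends continuously to $\R^m$. The function $\sum_{n\in O}g_{n,T}\circ\bA_n$
equals $f$ on $\R^T$ and vanishes on $\R^{T'}$ for every other $k$-set $T'$.
Summing over $T$ represents $f$ on $\Sigma_k$.

Now let $f$ be Lipschitz. On $\R^T$ we have
$|f(\x)|\le\Lip(f)\min_{v\in T}|x(v)|\le c^{-1}\Lip(f)\delta(\x)$. If
$\delta(\x)$ and $\delta(\x')$ are positive, then
$$|f_n(\x)-f_n(\x')|\le|f(\x)-f(\x')|+\frac{|f(\x')|}{\delta(\x')}
\big(|\delta_n(\x)-\delta_n(\x')|+|\delta(\x)-\delta(\x')|\big).$$
If one of them vanishes, the first term alone is a bound. Thus
$\Lip(f_n)\le C\Lip(f)$. Also
$|f_n(\x)|\le c^{-1}\Lip(f)\|\bA_n\x-\y\|_2$ for all $\y\in Y_n$. Hence
$g_{n,T}$ has Lipschitz constant at most $C'\Lip(f)$ on $\bA_n\R^T\cup Y_n$,
and it extends with the same constant. None of the constants depends on $f$,
so the induction gives the second assertion. \qed

\subsection{Proof of Theorem \ref{main.thm}}\label{main.pf}

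We first reduce separation to the nonvanishing of certain determinants. Let
$k\ge1$, and let the matrices $\bA_n$ be formed from $k+1$ filters. For a
$k$-set $T'$, listed in a fixed order, put
$$\Phi_n(T',v)=\det\big[\bA_n\e_u,\ u\in T';\ \bA_n\e_v\big].$$
Given $I,R\subset V$ and $k$-sets $T_n$, $n\in I$, call a bijection
$\pi:I\to R$ {\em admissible} if $\pi(n)\notin T_n$ for all $n$. We call
$(I,R,(T_n))$ a {\em pattern} if $I\ne\emptyset$ and an admissible bijection
exists, and a {\em disjoint pattern} if in addition $I\cap R=\emptyset$. The
determinant of a pattern is
$$\Delta=\det\big[\Phi_n(T_n,v)\big]_{n\in I,\,v\in R}.$$
Only admissible bijections contribute to its expansion.

\begin{lemma}\label{hall.lem}
{\rm(i)} Let $\x$ have support $T$ with $|T|=k$, and let $O$ be a $k$-set.
Suppose that for each $n\in O$ the matrix $\bA_n$ is injective on $\R^T$ but
$n$ does not identify $\x$. Then $\Delta=0$ for some pattern with $I\subset O$,
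$R\subset T$ and $\bA_n\x\in\bA_n\R^{T_n}$, $n\in I$.

{\rm(ii)} If $2k\le N$ and $\Delta\ne0$ for all disjoint patterns, then the
span of the filters is $k$-separating.
\end{lemma}

\begin{proof}
(i) For each $n\in O$ there is a $k$-set $T_n\ne T$ with
$\bA_n\x\in\bA_n\R^{T_n}$. For $I\subset O$ let
$R(I)=\bigcup_{n\in I}(T\setminus T_n)$. Since $|R(O)|\le|O|$, there is a
minimal nonempty $I$ with $|R(I)|\le|I|$. The sets $T\setminus T_n$ are
nonempty, so minimality gives $|R(I)|=|I|$, and Hall's theorem gives an
admissible bijection from $I$ onto $R=R(I)$. For $n\in I$ we have
$T\setminus R\subset T_n$, and therefore
$$\sum_{v\in R}\Phi_n(T_n,v)x(v)=\det\big[\bA_n\e_u,\ u\in T_n;\ \bA_n\x\big]=0.$$
As $x(v)\ne0$ on $R$, it follows that $\Delta=0$.

(ii) Every $(k+1)$-set contains a vertex $v\ne n$. Hence the patterns with
$|I|=1$ show that any $k+1$ columns of any $\bA_n$ are independent. Now apply
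(i) with any $k$-set $O\subset V\setminus T$.
\end{proof}

We shall evaluate $\Delta$ at shifts with small weights on a spanning tree. In
that limit the columns of $\bA_n$ become divided differences along paths. To
allow an induction, we consider trees that need not cover $V$.

Let $\mathcal T$ be a tree with vertex set $U\subset V$, and let $\gamma(n,v)$
be the vertex set of its path from $n$ to $v$, ends included. Treat the numbers
$d_u$, $u\in U$, and the entries of the $(k+1)$-vectors $\be_u$, $u\in V$, as
independent variables. For $n\in U$ define
\begin{equation}\label{alpha.eq}
\al_n(v)=\sum_{u\in\gamma(n,v)}
\frac{\be_u}{\prod_{w\in\gamma(n,v)\setminus\{u\}}(d_u-d_w)}\quad(v\in U),
\qquad\al_n(v)=\be_v\quad(v\notin U),
\end{equation}
and, given $k$-sets $T_n\subset V$,
$$\psi_n(v)=\det\big[\al_n(u),\ u\in T_n;\ \al_n(v)\big].$$
For fixed $n$ and distinct $d_u$, the map $(\be_v)\mapsto(\al_n(v))$ is
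triangular and invertible. In particular $\psi_n(v)\not\equiv0$ for
$v\notin T_n$.

Let $\ell$ be a leaf of $\mathcal T$ with neighbor $o$. Put $t=d_\ell$ and
$U'=U\setminus\{\ell\}$, and let $\mathbb F$ be the field of real rational
functions in all variables except $t$. A prime will mark the objects attached
to the tree $\mathcal T-\ell$; they do not involve $t$. The functions
$$r_v(t)=\prod_{u\in\gamma(o,v)}(t-d_u)^{-1},\qquad v\in U',$$
are linearly independent over $\mathbb F$. Indeed, if $v$ is farthest from $o$
among the vertices occurring in a linear relation, then only $r_v$ contributes
a pole at $d_v$.

Set also $r_\ell=1$, and $r_v=0$ for $v\notin U$. Then $\al_\ell(v)$ equals
$r_v\be_\ell$ plus terms free of $\be_\ell$. So $\psi_\ell(v)$ has degree at
most one in $\be_\ell$. Denote its part of degree one by $\phi_v$.

\begin{lemma}\label{leaf.lem}
The functions $\phi_v$, $v\in U'\setminus T_\ell$, are linearly independent
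over $\mathbb F$.
\end{lemma}

\begin{proof}
After multiplication by a power of $\prod_{u\in U'}(t-d_u)$, the $\phi_v$ are
polynomials in $t$, and the claim is that their coefficient matrix has full
rank. It is therefore enough to find complex values of the other variables,
with distinct $d_u$, for which the $\phi_v$ are independent functions of $t$.
Fix distinct $d_u$, $u\in U'$, and write $T=T_\ell$ and $X=U\cup T$.

For $v\in U'$ let $v^-$ be the neighbor of $v$ in the direction of $\ell$.
Define a matrix $\bJ(t)$ on $\CC^X$ by
$$\bJ(t)\e_v=(d_v-t)\e_v+\e_{v^-}\quad(v\in U'),\qquad
\bJ(t)\e_v=\e_v\quad(v\in X\setminus U').$$
It is triangular, with determinant $\prod_{v\in U'}(d_v-t)$. The recursion for
divided differences reads $(d_v-t)\al_\ell(v)+\al_\ell(v^-)=\al_o'(v)$ for
$v\in U'$. Hence
$$[\al_\ell(v)]_{v\in X}={\bf B}\,\bJ(t)^{-1},\qquad\text{where }
{\bf B}=[\al'_o(v)]_{v\in X}.$$
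Column $\ell$ of ${\bf B}$ is $\be_\ell$ and its other columns are free of
$\be_\ell$. Comparing coefficients of $\be_\ell$, we see that row $\ell$ of
$\bJ(t)^{-1}$ is $(r_v(t))_{v\in X}$. The matrix ${\bf B}$ does not depend on
$t$ and can be prescribed freely. Listing $\ell$ first, we take
$${\bf B}=\begin{pmatrix}1&0\\0&{\bf B}_0\end{pmatrix},$$
where ${\bf B}_0$ has $k$ rows. Replacing $\be_\ell$ by zero makes the first
row vanish, so $\phi_v=\psi_\ell(v)$ for this choice.

If $T\cap U=\emptyset$, then $\phi_v=\pm r_v\det[{\bf B}_0\e_u,\ u\in T]$, and
we only need to make this minor nonzero. Assume from now on that
$T\cap U\ne\emptyset$. Put
$$Y_t=\{\z\in\CC^X:\ z(\ell)=0,\ \bJ(t)\z\in\CC^T\},\qquad
Y_\infty=\{\z\in\CC^T:\ z(\ell)=0\}.$$
If $t$ is none of the $d_v$, then $\dim Y_t=k-1$, because row $\ell$ of
$\bJ(t)^{-1}$ does not vanish on $\CC^T$. At $t=d_v$ the determinant of $\bJ$
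has a simple zero, so the kernel of $\bJ(d_v)$ is a line. It contains the
residue of $\bJ(t)^{-1}\e_v$ at $d_v$, whose entry at $\ell$ is the nonzero
residue of $r_v$. Thus $\bJ(d_v)$ is injective on $\{z(\ell)=0\}$, and
$\dim Y_{d_v}\le k$. It follows that the union of all $Y_t$,
$t\in\CC\cup\{\infty\}$, lies in an algebraic cone of dimension at most $k$.
Since $k$ generic hyperplanes meet such a cone only at the origin, we may
choose ${\bf B}_0$ so that $Z=\ker{\bf B}$ satisfies
\begin{equation}\label{avoid.eq}
Z\cap Y_t=\{0\}\qquad\text{for all }t\in\CC\cup\{\infty\}.
\end{equation}

Suppose that $\sum_vx(v)\phi_v\equiv0$ for a nonzero $\x$ supported in
$U'\setminus T$. Whenever $\bJ(t)$ is invertible, it then maps some nonzero
vector of $Z$ into $\CC^T+\CC\x$. By \eqref{avoid.eq}, the map
$Z\to\CC^X/\CC^T$ induced by $\bJ(t)$ is injective for every $t\in\CC$.
Cramer's rule therefore gives a rational function $\z(t)$, with values in $Z$,
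such that
$$\bJ(t)\z(t)\equiv\x\pmod{\CC^T}.$$
At a pole $t_0$ of $\z$, the leading Laurent coefficient would belong to
$Z\cap Y_{t_0}$. So $\z$ is a polynomial. Comparing the highest powers of $t$
shows that its leading coefficient vanishes on $U'\setminus T$, and hence
belongs to $Z\cap Y_\infty$. Thus $\z\equiv0$, which contradicts
$\x\notin\CC^T$.
\end{proof}

The next lemma says that no cancellation can occur among the admissible
bijections.

\begin{lemma}\label{tree.lem}
Let $I,R\subset U$ be disjoint. The rational functions
$\Psi_\pi=\prod_{n\in I}\psi_n(\pi(n))$, where $\pi:I\to R$ runs over the
admissible bijections, are linearly independent over $\R$.
\end{lemma}

\begin{proof}
We use induction on $|U|$. The case $I=\emptyset$ is trivial, so we may assume
that $|U|\ge2$ and choose a leaf $\ell$. Let $n\in U'$. Then
$\al_n(v)=\al'_n(v)$ for $v\ne\ell$, while $\al_n(\ell)$ equals
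$r_n\al'_n(\ell)$ plus terms free of $\be_\ell$. For $v\notin T_n$, the part of
$\psi_n(v)$ of highest degree in $\be_\ell$ is therefore $r_n\psi'_n(v)$, of
degree one, if $\ell\in T_n\cup\{v\}$. Otherwise it is $\psi'_n(v)$, of degree
zero.

Let $\omega$ be the product of the $r_n$ over all $n\in I\setminus\{\ell\}$
with $\ell\in T_n$. All the $\Psi_\pi$ have the same degree in $\be_\ell$, and
their parts of that degree are
$$\begin{cases}
\omega\,\Psi'_\pi&\text{if }\ell\notin I\cup R,\\
\omega\,r_n\,\psi'_n(\ell)\,\Psi'_{\pi|I\setminus\{n\}},\quad n=\pi^{-1}(\ell),
&\text{if }\ell\in R,\\
\omega\,\phi_{\pi(\ell)}\,\Psi'_{\pi|I\setminus\{\ell\}}&\text{if }\ell\in I.
\end{cases}$$
A real linear relation among the $\Psi_\pi$ also holds among these parts. In
the first case the induction hypothesis applies at once. In the second case,
the independence of the $r_n$ over $\mathbb F$ splits the relation according to
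$n=\pi^{-1}(\ell)$. We cancel $\psi'_n(\ell)$ and apply the hypothesis to
$I\setminus\{n\}$ and $R\setminus\{\ell\}$. In the third case, Lemma
\ref{leaf.lem} splits the relation according to $v=\pi(\ell)$, and we apply the
hypothesis to $I\setminus\{\ell\}$ and $R\setminus\{v\}$. In each case the
relation is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main.thm}]
Fix $1\le k\le s$, use only the filters $h_1(\bS),\ldots,h_{k+1}(\bS)$, and fix
a disjoint pattern. Its determinant $\Delta$ is a polynomial in $\bS$ and the
coefficients of the $h_j$. There are finitely many patterns, so by Lemma
\ref{hall.lem}, Theorem \ref{criterion.thm} and Lemma \ref{closure.lem} it
suffices to show that this polynomial is nonzero.

Let $\mathcal T$ be a spanning tree of $\cG$, with adjacency matrix ${\bf W}$
and distance $\lambda$. Take $\bS={\rm diag}(d_u)+\epsilon{\bf W}$ with
distinct real $d_u$. By interpolation, the vectors
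$\be_u=[h_1(d_u),\ldots,h_{k+1}(d_u)]^T$ can be prescribed freely. Expand
$\bS^l(n,v)$ as a sum over walks with loops. No term has order less than
$\lambda(n,v)$ in $\epsilon$. The coefficient of that order is the sum of all
monomials of degree $l-\lambda(n,v)$ in $d_u$, $u\in\gamma(n,v)$, which is the
divided difference of $t^l$ at these points. Hence
$$\bA_n\e_v=\epsilon^{\lambda(n,v)}\big(\al_n(v)+O(\epsilon)\big),$$
with $\al_n(v)$ given by \eqref{alpha.eq} for $U=V$. Consequently, for an
integer $j$ independent of $\pi$,
$$\Delta=\epsilon^{j}\sum_{\pi\ {\rm admissible}}\pm\,
\epsilon^{\sum_{n\in I}\lambda(n,\pi(n))}\big(\Psi_\pi+O(\epsilon)\big).$$
The coefficient of the lowest displayed power of $\epsilon$ is a nonempty
signed sum of functions $\Psi_\pi$. By Lemma \ref{tree.lem} it is not
identically zero.
\end{proof}

\subsection{Proof of Theorem \ref{lower.thm}}\label{lower.pf}

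We begin with a way of producing functionals that annihilate $\cA$.

\begin{lemma}\label{annihilator.lem}
Let $\bP_1,\ldots,\bP_J$ be distinct linear isomorphisms of $\R^s$ onto spaces
$\R^{T_j}$ with $|T_j|=s$, and let $c_1,\ldots,c_J$ be real numbers, not all
zero. Suppose that
$$\sum_{j:\ \bA_n\bP_j={\bf Q}}c_j=0$$
for every vertex $n$ and every injective $m\times s$ matrix ${\bf Q}$. Then
$\W$ is not $1$-universal. In particular, $\W$ is not $1$-universal if there is
an $s$-set $T$ such that no $\bA_n$ is injective on $\R^T$.
\end{lemma}

\begin{proof}
Choose a small open ball $D\subset\R^s$ such that the sets $\bP_jD$ are
disjoint and contained in $\Omega_s$. For each non-injective $\bA_n\bP_j$
choose a nonzero vector in its kernel. Differentiate a nonzero function in
$C_c^\infty(D)$ once along each of these vectors. The result $\varphi$ is still
nonzero, because the support is compact. Thus
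$$f\longmapsto\sum_jc_j\int f(\bP_j{\pmb\xi})\varphi({\pmb\xi})\,d{\pmb\xi}$$
is a nonzero bounded functional on $L^1(\Omega_s)$. Let $f=g\circ\bA_n$. A term
with non-injective $\bA_n\bP_j$ vanishes on integrating first along the chosen
kernel vector, and the other terms cancel by hypothesis. So the functional
annihilates $\cA$. The last assertion is the case $J=1$.
\end{proof}

Part (i) of the theorem follows immediately. For the other two parts we use the
amenability of solvable groups \cite[Chapter 4]{CC} in the following form.
Given finitely many invertible upper triangular matrices ${\bf T}_i$ and
$\epsilon>0$, there is a finite nonempty set $F$ of invertible upper triangular
matrices such that
\begin{equation}\label{folner.eq}
|{\bf T}_iF\setminus F|\le\epsilon|F|\qquad\text{for all }i.
\end{equation}
Solving an underdetermined system on such a set, as we do next, is an idea of
Tamari \cite{Ta}.

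\medskip

(ii) Take $m=s$ and ${\bf H}_1={\bf I}$. Fix an $(s-2)$-set $Q$ and put
$K=N-s+2$. For each of the $K(K-1)$ ordered pairs of distinct vertices
$v,w\notin Q$, let
$$\bP_{vw}=[\e_u,\ u\in Q;\ \e_v,\ \e_w].$$
Consider the triples $(n,v,w)$ for which $\bA_n\bP_{vw}$ is invertible. The
first row of $\bA_n$ is $\e_n^T$, so $n\in Q\cup\{v,w\}$. Attach to the triple
the flag formed by the spans of the first $1,2,\ldots,s-1$ columns of
$\bA_n\bP_{vw}$. If $n\in Q\cup\{v\}$, this flag depends only on $(n,v)$. If
$n=w$, it depends only on $n$, because its last member is the hyperplane of
vectors with first coordinate zero.

The triples thus fall into at most $(s-1)K+K=sK$ classes $\kappa$, each with a
single vertex $n$ and a single flag. Within a class we can write
$\bA_n\bP_{vw}={\bf C}_\kappa{\bf T}_{nvw}$, with ${\bf C}_\kappa$ invertible
and ${\bf T}_{nvw}$ invertible and upper triangular. Since $N\ge2s$, we have
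$sK<K(K-1)$. By \eqref{folner.eq} there is a set $F$ such that the union $F^+$
of all the sets ${\bf T}_{nvw}F$ satisfies $sK|F^+|<K(K-1)|F|$. Consider the
linear system
$$\sum_{(n,v,w)\in\kappa}c_{vw}({\bf T}_{nvw}^{-1}\bG)=0\qquad
\text{for all classes $\kappa$ and all }\bG\in F^+$$
for functions $c_{vw}$ supported in $F$. It has more unknowns than equations,
so it has a nonzero solution. The equations hold trivially for $\bG\notin F^+$.

The maps $\bP_{vw}\bG$, $\bG\in F$, are distinct, since the span of the first
$s-1$ columns determines $v$ and the range then determines $w$. Give them the
coefficients $c_{vw}(\bG)$. For a vertex $n$ and an invertible ${\bf Q}$, add
the above equations at ${\bf C}_\kappa^{-1}{\bf Q}$ over the classes with
vertex $n$. The result is the hypothesis of Lemma \ref{annihilator.lem}, and
(ii) follows.

\medskip

(iii) The proof of Theorem \ref{main.thm} with $k=s-1$ and $|I|=1$ shows that,
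generically, any $s$ columns of any $\bA_n$ are independent. Suppose that
$\cA=C(\Omega_s)$. As in \cite{St}, the open mapping theorem gives a constant
$C$ such that every $f$ has a representation with
$\sum_n\sup_{\Omega_s}|g_n\circ\bA_n|\le C\sup_{\Omega_s}|f|$.

Number the vertices, and let $\bP=[\e_1,\ldots,\e_{s-1},\e_s]$ and
$\bP'=[\e_1,\ldots,\e_{s-1},\e_{s+1}]$. Then $\bA_n\bP'=\bA_n\bP{\bf T}_n$ with
${\bf T}_n$ invertible and upper triangular. Take $F$ as in \eqref{folner.eq}.
For a small generic ${\pmb\xi}\in\R^s$, the $2|F|$ points $\bP\bG{\pmb\xi}$ and
$\bP'\bG{\pmb\xi}$, $\bG\in F$, are distinct and lie in $\Omega_s$. So the
functional
$$\Lambda f=\frac1{|F|}\sum_{\bG\in F}
\big(f(\bP\bG{\pmb\xi})-f(\bP'\bG{\pmb\xi})\big)$$
has norm $2$ on $C(\Omega_s)$. But \eqref{folner.eq} gives
$|\Lambda(g\circ\bA_n)|\le2\epsilon\sup_{\Omega_s}|g\circ\bA_n|$. Hence
$2\le2C\epsilon$ for every $\epsilon>0$, a contradiction. \qed

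\subsection{Proof of Theorem \ref{degree.thm}}\label{degree.pf}

We first determine which columns of $\bA_n$ are independent when $\W=\W_L$.

\begin{lemma}\label{krylov.lem}
If $\bA_n$ is injective on $\R^T$, then $\tau(n,T)\le L$. The converse holds
for fixed nonzero edge weights of one sign and a generic diagonal, and also for
a generic shift.
\end{lemma}

\begin{proof}
The entry $\bS^l(n,v)$ vanishes for $l<\rho(n,v)$. A nonzero term in a minor on
the columns $T$ therefore yields distinct integers $l_v\in[\rho(n,v),L]$,
$v\in T$. This proves the first assertion.

Conversely, take such integers and consider the minor with rows $l_v$ and
columns $T$ as a polynomial in the variables $d_u=S(u,u)$. Use a graded
lexicographic order in which vertices farther from $n$ give larger variables.
For $l\ge\rho(n,v)$, the terms of highest degree in $\bS^l(n,v)$ come from
shortest paths with loops added. Its leading monomial is $d_v^{\,l-\rho(n,v)}$,
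whose coefficient is the sum of the weight products of the shortest paths and
is nonzero. The nonzero terms in the expansion of the minor thus have distinct
leading monomials, and there is at least one such term. Hence the minor is a
nonzero polynomial in the diagonal, and a fortiori in $\bS$.
\end{proof}

If $L<\tau_s$, then by Lemma \ref{krylov.lem} there is an $s$-set $T$ such that
no $\bA_n$ is injective on $\R^T$, and Lemma \ref{annihilator.lem} applies. If
$L<s$, then Theorem \ref{lower.thm}(i) or (ii) applies. This proves
\eqref{degree.eq1}.

For the upper bounds, let $\bS$ satisfy the converse in Lemma \ref{krylov.lem}
for all $n$ and $T$. Formula \eqref{tau.eq} implies that
\begin{equation}\label{union.eq}
\tau(n,T\cup T')\le\max\big(\tau(n,T)+|T'|,\ \tau(n,T')\big).
\end{equation}

Let $L=\tau_s+1$, let $T$ be an $s$-set, and choose $n$ with
$\tau(n,T)\le\tau_s$. By \eqref{union.eq},
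\begin{equation}\label{slack.eq}
\tau(n,T\cup\{u\})\le L\qquad\text{whenever }\rho(n,u)\le L.
\end{equation}
In particular $\bA_n$ is injective on $\R^T$. Suppose that
$\bA_n\R^T\subset\bA_n\R^{T'}$ for an $s$-set $T'\ne T$. Then both spaces have
dimension $s$ and coincide. For $u\in T'\setminus T$, the column $\bA_n\e_u$ is
nonzero, so $\rho(n,u)\le L$, and it lies in $\bA_n\R^T$. This contradicts
\eqref{slack.eq} and Lemma \ref{krylov.lem}. Hence the set
$$D_T=\{\x\in\R^T:\ \bA_n\x\notin\bA_n\R^{T'}\text{ for all $s$-sets }T'\ne T\}$$
is open and of full measure in $\R^T$. Given $f\in C_c(D_T)$, set
$g(\bA_n\x)=f(\x)$ for $\x\in\R^T$ and $g=0$ on the other spaces
$\bA_n\R^{T'}$, and extend $g$ continuously. Then $g\circ\bA_n$ is the
extension of $f$ by zero to $\Sigma_s$. As $T$ varies, such functions span a
dense subspace of $L^p(\Omega_s)$. Thus $L_p^*\le\tau_s+1$.

Next let $L=\tau_s+s$, and let $\x$ have support $T$ with $1\le|T|=k\le s$.
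Choose $n$ with $\tau(n,T)\le\tau_s$. Suppose that $\bA_n\x=\bA_n\x'$ with
$\x'\in\R^{T'}$ and $|T'|=k$. Let $T''\subset T'$ index a basis of
$\bA_n\R^{T'}$, so that $\bA_n\x\in\bA_n\R^{T''}$. By Lemma \ref{krylov.lem}
and \eqref{union.eq}, $\bA_n$ is injective on $\R^{T\cup T''}$. Therefore
$\x\in\R^{T''}$, which forces $T=T'$ and then $\x=\x'$. So $\W_L$ is
$k$-separating, and Theorem \ref{criterion.thm} gives
$L_\infty^*\le\tau_s+s$.

Finally, on a complete graph $\tau_s=s-1$, so generically $L_p^*=\tau_s+1$. Now
take $s=2$ and the path $0,1,\ldots,2r$ with $r\ge2$. A pair $T$ at distance
$j$ has $\min_n\tau(n,T)=\lfloor j/2\rfloor+1$, so $\tau_2=r+1$. With $L=r+1$,
every pair other than $\{0,2r\}$ has a vertex $n$ satisfying \eqref{slack.eq},
by \eqref{union.eq}. For $T=\{0,2r\}$ the vertex $n=r-1$ satisfies it, as we
may assign the times $r-1,r,r+1$ to $0,u,2r$. The density argument used only
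\eqref{slack.eq}, so $L_p^*=\tau_2$. \qed

\subsection{Proof of Theorem \ref{uniform.thm}}\label{uniform.pf}

The lower bounds in (i) and (ii) come from \eqref{degree.eq1}. For the upper
bounds we fix $1\le k\le s$ and verify $k$-separation, which is enough by
Theorem \ref{criterion.thm}.

\medskip

(i) Use the filters ${\bf I},\bS,\ldots,\bS^k$, and apply Lemma
\ref{hall.lem}(i) with $O=T$. The injectivity hypothesis holds generically by
Lemma \ref{krylov.lem}. Since the first entry of $\bA_n\x$ is $x(n)\ne0$, the
resulting pattern has $n\in T_n$ for all $n\in I$. We must show that
$\Delta\not\equiv0$ for such patterns.

Take $S(u,u)=d_u$ and $S(u,v)=\epsilon w_{uv}$, where $w_{uv}=w_{vu}$. For
$v\ne n$ we have
$\bS^l(n,v)=\epsilon w_{nv}(d_v^l-d_n^l)/(d_v-d_n)+O(\epsilon^2)$. Vandermonde's
formula gives, for $v\notin T_n$,
$$\Phi_n(T_n,v)=\epsilon^kC_nw_{nv}\,q_n(d_v)+O(\epsilon^{k+1}),\qquad
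q_n(t)=\prod_{u\in T_n\setminus\{n\}}(t-d_u),$$
where $C_n\not\equiv0$ is independent of $v$. It remains to see that the
polynomial
\begin{equation}\label{complete.eq}
\sum_{\pi\ {\rm admissible}}{\rm sgn}(\pi)
\prod_{n\in I}w_{n\pi(n)}\,q_n(d_{\pi(n)})
\end{equation}
is nonzero.

The arcs $n\to\pi(n)$ of an admissible $\pi$ form disjoint cycles and paths
from $I\setminus R$ to $R\setminus I$. Choose $\pi$ with the largest number of
cycles. Call a cycle of length at least three {\em reversible} if reversing it
keeps $\pi$ admissible. The admissible bijections with the same monomial in $w$
as $\pi$ are obtained by reversing some reversible cycles. A reversal composes
$\pi$ with the square of a permutation, so it preserves the sign. The
coefficient of this monomial in \eqref{complete.eq} is thus a nonzero
polynomial times the product, over the reversible cycles $C$, of
\begin{equation}\label{cycle.eq}
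\prod_{j\in C}q_j(d_{j+1})+\prod_{j\in C}q_j(d_{j-1}),
\end{equation}
where $C$ is labeled by the integers modulo its length $c$.

Here $c$ is odd, since an even reversible cycle could be split into $2$-cycles.
Moreover $C\setminus T_j=\{j-1,j+1\}$ for each $j\in C$. Otherwise there is a
chord $j\to i$ with $i\notin T_j$. One of the two arcs of $C$ between $j$ and
$i$ has a positive even number of interior vertices. We could cover these by
$2$-cycles and close the other arc with the chord, increasing the number of
cycles.

Now choose distinct real $d_u$ so that those with $u\notin C$ are smaller than
those with $u\in C$. In both products in \eqref{cycle.eq}, the factors with
$u\notin C$ are positive. The remaining factors are $d_i-d_u$ with $i,u\in C$,
where $i-u\notin\{0,1,2\}$ in the first product and $u-i\notin\{0,1,2\}$ in the
second. Their products differ by the factor $(-1)^{c(c-3)}=1$. So the two terms
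of \eqref{cycle.eq} are nonzero and have the same sign. Each polynomial
\eqref{cycle.eq} is therefore nonzero, and so is \eqref{complete.eq}.

\medskip

(ii) Use the filters $\bS^2,\ldots,\bS^{k+2}$. By Lemma \ref{hall.lem}(ii) it
suffices to show that $\Delta\not\equiv0$ for disjoint patterns, and its proof
uses only patterns with $|I|\le k$. Choose an admissible $\pi$ minimizing
$\sum_n\rho(n,\pi(n))$. The hypothesis lets us join the pairs $n,\pi(n)$ by
vertex-disjoint shortest paths, since fewer than $3s$ vertices have to be
avoided when a midpoint is chosen. Give the edges of these paths cost $3$ and
all other edges cost $4$, and let $\lambda(n,v)$ be the least cost of a path
from $n$ to $v$. As the diameter is at most two, every path of least cost is a
shortest path.

Let $\bS$ have diagonal $(d_u)$ and weight $\epsilon^j$ on each edge of cost
$j$. For $l\ge2$, the lowest power of $\epsilon$ in $\bS^l(n,v)$ is
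$\epsilon^{\lambda(n,v)}$. In the order used in Lemma \ref{krylov.lem}, its
coefficient has leading monomial $d_v^{\,l-\rho(n,v)}$. The argument of that
lemma shows that, for $v\notin T_n$, the order of $\Phi_n(T_n,v)$ in $\epsilon$
is exactly $\lambda(n,v)+\sum_{u\in T_n}\lambda(n,u)$. For any admissible
$\pi'$,
$$\sum_n\lambda(n,\pi'(n))\ge3\sum_n\rho(n,\pi'(n))\ge3\sum_n\rho(n,\pi(n))
=\sum_n\lambda(n,\pi(n)).$$
Equality requires each pair $n,\pi'(n)$ to be joined by edges of cost $3$,
which forces $\pi'=\pi$. So the expansion of $\Delta$ has a unique term of
lowest order, and $\Delta\not\equiv0$.

\medskip

(iii) Take the path with vertices at the positions $-(s-1),\ldots,s-1$. Attach
a set $V_\pm$ of $s$ leaves to the end $u_\pm=\pm(s-1)$, and give these leaves
the position $\pm s$.

Let $T$ be an $s$-set. By symmetry we may assume that at most $s/2$ of its
vertices have positive position. Take $n=-s/4$. All vertices are within
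distance $5s/4$ of $n$, and those at distance more than $3s/4$ have positive
position. By \eqref{tau.eq},
$$\tau(n,T)\le\max(3s/4+s,\ 5s/4+s/2)-1=7s/4-1.$$

Now let $\bS$ be any shift and let $L\le2s-2$. Choose nonzero
$\y_\pm\in\R^{V_\pm}$ solving the $s-1$ equations
$$\sum_{v\in V_\pm}S(u_\pm,v)\,S(v,v)^l\,y_\pm(v)=0,\qquad0\le l\le s-2.$$
Then $\bS^l\y_+$ is supported in $V_+$ for $l\le s-1$, and hence at positive
positions for $l\le2s-2$. The same holds for $\y_-$ with negative positions. So
every $\bA_n$ annihilates $\y_+$ or $\y_-$. Write $\y_\pm=\x_\pm-\x'_\pm$ with
$\x_\pm,\x'_\pm\in\Sigma_{s/2}$. After scaling, the functional
$$f\longmapsto f(\x_++\x_-)-f(\x'_++\x_-)-f(\x_++\x'_-)+f(\x'_++\x'_-)$$
involves four distinct points of $\Omega_s$, and it annihilates $\cA$. Hence
$\W_L$ is not $\infty$-universal. \qed

\section{Conclusion and discussions}

On $s$-sparse signals, a shallow GCNN can be universal even though none of its
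vertices is able to recover all inputs. For generic weights on any connected
graph, $s+1$ filters give an exact representation of all continuous functions,
and $s$ generic filters do not. For polynomial filters, the additional cost of
locality is measured by the gathering time.

Three matters are not settled here. First, for density alone our results show
that the least dimension of a universal convolution space is generically $s$ or
$s+1$. We do not know whether a space of dimension $s$ can be universal; by
Theorem \ref{lower.thm} it could not contain the identity. Second, for general
graphs we locate $L_\infty^*$ only within an interval of length $s$. It would
be interesting to know whether $L_\infty^*\le s+O(D)$ holds generically on all
graphs of diameter $D$. Third, the upper bounds rely on genericity. They need
not apply to the Laplacian of a particular unweighted graph, and they give no
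estimate of how the constant in Corollary \ref{rate.cor} grows with $N$.

\begin{thebibliography}{99}

\bibitem{ABDKR} G. Alberti, H. B\"olcskei, C. De Lellis, G. Koliander and
E. Riegler, Lossless analog compression, {\em IEEE Trans. Inform. Theory}
{\bf 65} (2019), 7480--7513.

\bibitem{CC} T. Ceccherini-Silberstein and M. Coornaert, {\em Cellular Automata
and Groups}, Springer, 2010.

\bibitem{CS} S.-Y. Chung and Q. Sun, Barron space for graph convolution neural
networks, arXiv:2311.02838.

\bibitem{DBV} M. Defferrard, X. Bresson and P. Vandergheynst, Convolutional
neural networks on graphs with fast localized spectral filtering, {\em Adv.
Neural Inf. Process. Syst.} {\bf 29} (2016).

\bibitem{EMW} W. E, C. Ma and L. Wu, The Barron space and the flow-induced
function spaces for neural network models, {\em Constr. Approx.} {\bf 55}
(2022), 369--406.

\bibitem{FR} S. Foucart and H. Rauhut, {\em A Mathematical Introduction to
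Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{GJ} K. Gr\"ochenig and P. Jaming, The Cram\'er--Wold theorem on
quadratic surfaces and Heisenberg uniqueness pairs, arXiv:1608.06738.

\bibitem{KP} N. Keriven and G. Peyr\'e, Universal invariant and equivariant
graph neural networks, {\em Adv. Neural Inf. Process. Syst.} {\bf 32} (2019).

\bibitem{LP} V. Ya. Lin and A. Pinkus, Fundamentality of ridge functions,
{\em J. Approx. Theory} {\bf 75} (1993), 295--311.

\bibitem{MSLR} A. G. Marques, S. Segarra, G. Leus and A. Ribeiro, Sampling of
graph signals with successive local aggregations, {\em IEEE Trans. Signal
Process.} {\bf 64} (2016), 1832--1843.

\bibitem{MR} G. Morgenstern and T. Routtenberg, Efficient recovery of sparse
graph signals from graph filter outputs, arXiv:2405.10649.

\bibitem{Pi} A. Pinkus, Approximation theory of the MLP model in neural
networks, {\em Acta Numer.} {\bf 8} (1999), 143--195.

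\bibitem{SS} J. P. Sproston and D. Strauss, Sums of subalgebras of $C(X)$,
{\em J. London Math. Soc.} {\bf 45} (1992), 265--278.

\bibitem{St} Y. Sternfeld, Uniformly separating families of functions,
{\em Israel J. Math.} {\bf 29} (1978), 61--91.

\bibitem{Ta} D. Tamari, A refined classification of semi-groups leading to
generalised polynomial rings with a generalised degree concept, {\em Proc.
Internat. Congress of Mathematicians}, Amsterdam, 1954.

\bibitem{WCT} H. J. van Waarde, M. K. Camlibel and H. L. Trentelman, A
distance-based approach to strong target control of dynamical networks,
arXiv:1608.02256.

\bibitem{WZ} X. Wang and M. Zhang, How powerful are spectral graph neural
networks, {\em Proc. Internat. Conf. Machine Learning}, 2022.

\bibitem{WV} Y. Wu and S. Verd\'u, R\'enyi information dimension: fundamental
limits of almost lossless analog compression, {\em IEEE Trans. Inform. Theory}
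{\bf 56} (2010), 3721--3748.

\bibitem{YZ} Y. Yang and D.-X. Zhou, Optimal rates of approximation by shallow
ReLU$^k$ neural networks and applications to nonparametric regression,
arXiv:2304.01561.

\end{thebibliography}

\end{document}
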